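# The Multi-State Perfect Phylogeny Problem with Scattered Missing Data: Few Legal Separators and Polynomial-Time Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The **Missing Data (MD) Problem** asks whether the empty cells of an $n$ by $m$ matrix of $k$-state characters can be filled so that the matrix has a perfect phylogeny. Gusfield characterized the solvable instances by the legal minimal separators of the partition intersection graph, and asked whether his bound on their number extends from complete to incomplete data. We show that no such bound holds in general, but that one does hold when the missing cells are scattered. Suppose that in every $t$ by $t$ submatrix at least a fraction $\delta$ of the entries are known. Then there are at most $(2^k k^t n)^{O(1/\delta^2)}m^{O(1)}$ legal minimal separators. Given $t$ and $\delta$, they can be listed, and the MD problem can be solved, within the same bound. Nothing is assumed about the known values.

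Consequently, if cells are missing independently at any fixed rate below one, then with high probability the MD problem is solved in $2^{O(k)}(nm)^{O(\log k)}$ time, which is polynomial for fixed $k$. The problem is also fixed-parameter tractable in $k$ together with the size of the largest entirely missing square submatrix. For the number of separators, the factors $2^{O(k)}$ and $k^{O(t)}$ are necessary.

**Keywords:** phylogenetics, perfect phylogeny, missing data, chordal graphs, minimal separators, fixed-parameter tractability.

## 1 Introduction and Background

Let $M$ be an $n$ by $m$ matrix with values in $Z(k)=\{1,\dots,k\}$, where $k\ge2$. Its rows are *taxa* and its columns are *characters*. A *perfect phylogeny* for $M$ is a tree labeled by vectors in $Z(k)^m$, with the taxa at the leaves, in which the nodes that share a value of any one character form a connected subtree. Deciding whether one exists is NP-complete [3,16]. It takes polynomial time for fixed $k$ [1], and Kannan and Warnow [11] gave an $O(4^knm^2)$ algorithm. We study the extension to incomplete matrices.

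**The Missing-Data (MD) Problem:** Given a matrix $M$ in which some cells are empty, decide whether values from $Z(k)$ can be put in those cells so that the result has a perfect phylogeny.

This problem is NP-complete already for $k=2$ [16]. Gusfield [8] approached it through the partition intersection graph $G(M)$. His Theorem MSP says that an instance is solvable exactly when some family of pairwise parallel *legal* minimal separators crosses all the illegal ones. His Theorem MSPN gives a similar condition that refers only to the legal ones. Both leave two tasks that may take exponential time: listing the separators, and searching for the family. For complete data he bounded the number of legal minimal separators that are needed by $O(2^km)$, and he left the case of missing data open [8, Section 3.3].

Gysel [9] later solved the MD problem in time polynomial in the number of *all* minimal separators of $G(M)$, which can be exponential. Korhonen [12] solved it in $2^n(nm)^{O(1)}$ time. One can also give each empty cell a new value and apply an algorithm for complete data [15], but when a constant fraction of the cells is empty this makes $k$ proportional to $n$. Polynomial-time solutions are known for binary data with a known root [14], and under the *rich data hypothesis*, a condition on the observed values that was introduced by Halperin and Karp [10] and extended to $k$ states by Stevens and Kirkpatrick [17].

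In this paper we restrict only the *positions* of the empty cells. When they are scattered, in a sense defined in Section 2, we bound the number of legal minimal separators, list them without listing the illegal ones, and replace the search for the family by dynamic programming. To our knowledge, this gives the first polynomial-time solution for fixed $k$, arbitrary observed values and a constant rate of randomly missing cells. Section 2 states the main theorem and its corollaries, Sections 3 and 4 prove it, and Section 5 gives lower bounds on the number of separators.

## 2 The MD Problem for Scattered Missing Data

A *state* is a pair $(c,i)$ such that some taxon has the known value $i$ for character $c$. We also regard the state as the set of those taxa. The *partition intersection graph* $G(M)$ has the states as nodes, with two states adjacent when they share a taxon.

**Definition.** A set of states is *legal* if it has at most one state of each character. A *legal triangulation* of a graph on states is a chordal supergraph, on the same nodes, with no edge between two states of one character.

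**Buneman's Theorem** ([6,15]; see [8, Section 3.1] for missing data). The MD problem for $M$ has a solution if and only if $G(M)$ has a legal triangulation. From such a triangulation, the missing values and a perfect phylogeny can be found in polynomial time.

**Definition.** An *$a,b$ separator* is a set of nodes other than $a$ and $b$ whose removal leaves no path from $a$ to $b$. A *minimal separator* is an inclusion-minimal $a,b$ separator for some $a,b$.

**Definition.** Let $t\ge1$ be an integer and $0<\delta\le1$. The matrix $M$ is *$(t,\delta)$-dense* if any $t$ rows and any $t$ columns meet in at least $\delta t^2$ known entries.

Complete data is $(1,1)$-dense, and density is preserved when rows are deleted.

**Theorem 1 (MSPD).** *There is an absolute constant $\gamma$ with the following property. Let $M$ be $(t,\delta)$-dense, and put*
$$F=(2^k\,k^t\,n)^{\gamma/\delta^2}\,m^{\gamma}.$$

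*(a) $G(M)$ has at most $F$ legal minimal separators, and they can be listed in $O(F)$ time.*

*(b) The MD problem for $M$ can be decided, and a solution constructed if there is one, in $O(F)$ time.*

*The algorithms are deterministic and receive $t$ and $\delta$ as input.*

By (a), the integer program that [8] derives from Theorem MSPN needs at most $F$ variables. By (b), it need not be solved. The algorithms do not test density. On an input that is not dense, any phylogeny they return is valid, but a negative answer may be wrong.

Theorem MSPD has three corollaries.

**Corollary 1 (MSPD1).** *Fix $p<1$, and let each cell be empty independently with probability at most $p$. With probability at least $1-1/(nm)$, the following holds for every assignment of values to the other cells. The graph $G(M)$ has at most $2^{O(k)}(nm)^{O(\log k)}$ legal minimal separators, and the MD problem is solved within that time. The constants depend only on $p$.*

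*Proof.* Assume $nm\ge2$. Take $\delta=(1-p)/2$ and $t=\lceil(8/\delta)\ln(nm)\rceil$. A given $t$ by $t$ submatrix has at least $2\delta t^2$ known entries in expectation. By the Chernoff bound, it has fewer than $\delta t^2$ with probability at most $e^{-\delta t^2/4}\le(nm)^{-2t}$. There are at most $(nm)^t$ such submatrices, so $M$ is $(t,\delta)$-dense with the stated probability. □

**Corollary 2 (MSPD2).** *If every taxon has at most $d$ missing values, the MD problem can be solved in $2^{O(k)}k^{O(d)}(nm)^{O(1)}$ time.*

*Proof.* For $d\ge1$, the matrix is $(2d,1/2)$-dense. □

Here a character may be missing in any number of taxa, so the reduction to complete data gives no such bound. For $k=2$ the corollary also follows from [14], by trying every completion of one taxon as the root.

The *pattern* of a matrix records which cells are empty. Call a class of patterns *monotone* if it is closed under permuting and deleting rows and columns, and under making an empty cell known.

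**Corollary 3 (MSPD3).** *Given $s$ such that no $s$ by $s$ submatrix is entirely empty, the MD problem can be solved in $f(k,s)(nm)^{O(1)}$ time, for a computable function $f$. Hence, for fixed $k$, the MD problem is solvable in polynomial time on every monotone class of patterns other than the class of all patterns, on which it is NP-complete.*

*Proof.* By the Kővári–Sós–Turán theorem [13], a $t$ by $t$ submatrix has at most $(s-1)^{1/s}t^{2-1/s}+(s-1)t$ empty cells. For $t=8^s$ each term is at most $t^2/4$, so $M$ is $(8^s,1/2)$-dense. If a monotone class omits a pattern with at most $s$ rows and at most $s$ columns, then none of its members has an empty $s$ by $s$ submatrix. NP-completeness is from [16]. □

## 3 Finding the Legal Minimal Separators

It is convenient to view a separator as dividing the taxa.

**Definition.** For a set $K$ of states, the *$K$-classes* are the classes of the finest partition of the taxa in which every state outside $K$ lies within one class. For disjoint nonempty sets of taxa $A$ and $B$, we call $K$ an *$(A,B)$-cut* if no $K$-class meets both. The cut is *minimal* if no proper subset is an $(A,B)$-cut.

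Each component of $G(M)-K$ gives one $K$-class, namely the union of its states. Every other $K$-class is a single taxon whose states all belong to $K$. So for disjoint states $a,b\notin K$, the set $K$ is an $a,b$ separator exactly when it is an $(a,b)$-cut. Theorem 1(a) therefore follows by applying the next theorem to every disjoint pair of states.

**Theorem 2.** *If $M$ is $(t,\delta)$-dense, then for any disjoint nonempty sets of taxa $A$ and $B$, the legal minimal $(A,B)$-cuts can be listed in $(2^kk^tn)^{O(1/\delta^2)}m^{O(1)}$ time.*

The proof first builds a short list of sequences, one of which describes an initial part of the cut with fewer than $t$ errors. Trying all positions for the errors would cost a factor $m^t$, which is too much for Corollary 1. Instead we find a few taxa on each side of the cut, and use them to confine the errors to $O(t/\delta)$ known positions.

Decreasing $\delta$ by at most half, we may assume that $1/\delta$ is an integer. Throughout this section $M$ is $(t,\delta)$-dense and
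$$r=\max(t,\,4k/\delta).$$
A character is *thin* on a set $R$ of taxa if it is known for fewer than $\delta|R|$ of them. We use density only through the following fact.

(∗) *If $|R|\ge t$, then fewer than $t$ characters are thin on $R$.*

Otherwise, take $t$ thin characters and the $t$ taxa of $R$ with the fewest known entries in them. They meet in fewer than $\delta t^2$ known entries.

A state *straddles* a set $X$ of taxa if it contains a taxon in $X$ and a taxon outside $X$. Let $\partial X$ be the set of states that straddle $X$. Suppose $K$ is a minimal $(A,B)$-cut, and let $X$ and $Y$ be the unions of the $K$-classes that meet $A$ and $B$, respectively. Then $X$ and $Y$ are disjoint, and $\partial X$ and $\partial Y$ are $(A,B)$-cuts contained in $K$. Hence
$$K=\partial X=\partial Y. \tag{1}$$
If $n<r$, Theorem 2 follows by trying every set $X$. From now on we assume $n\ge r$.

### 3.1 Sketching a Legal Set

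For a legal set $K$, write $K(c)=i$ if $(c,i)\in K$, and $K(c)=0$ if $K$ has no state of $c$. For $0\le j\le m$, let $\Pi_j(K)$ be the finest partition of the taxa in which every state $(c,i)\notin K$ with $c\le j$ lies within one class. It depends only on $K(1),\dots,K(j)$, and it refines the partition into $K$-classes. Let $T(K)$ be the largest $j$ for which $\Pi_j(K)$ has at least $r$ classes.

**Definition.** A *sketch* of $K$ is a sequence $h\in Z(k)^{T(K)}$ such that $h_c\ne K(c)$ for fewer than $t$ characters $c\le T(K)$.

**Lemma 1.** *Let $L=k^t(2^tn^2)^{8/\delta^2}$. In $L\cdot(knm)^{O(1)}$ time one can list at most $(m+1)L$ sequences that include a sketch of every legal set.*

*Proof.* We define a probability distribution on sequences under which every legal set has a likely sketch. The method is prediction with "sleeping experts" [7]. Here an expert is a pair of taxa, and it predicts that any state containing both of them belongs to $K$.

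Give each unordered pair of distinct taxa weight $1$, and process the characters in order. At character $c$, let $w_i$ be the total weight of the pairs contained in state $(c,i)$, and let $w=\sum_iw_i$. If $w=0$, set $h_c=1$ with probability $p_c=1$ and leave the weights unchanged. Otherwise choose $h_c=i$ with probability $w_i/w$, call the probability of the chosen value $p_c$, and update the weights as follows.

- A pair inside $(c,h_c)$ has its weight multiplied by $(1+1/p_c)/2$, with this factor first rounded down to a multiple of $1/(2m)$.
- A pair inside another state of $c$ has its weight halved.
- All other weights are unchanged.

Without rounding, the affected pairs would have total weight $w_i(1+w/w_i)/2+(w-w_i)/2=w$. So the total weight never exceeds $n^2/2$. The weights stay positive, and the rounding keeps their bit lengths polynomial. The rounded factor is at least $1$. It is also at least $(1-\frac1{2m})p_c^{-1/2}$, because $(1+x)/2\ge\sqrt x$.

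We list all sequences of length at most $m$ whose probability $\prod_cp_c$ is at least $1/L$. There are at most $L$ of each length. Extending a sequence cannot increase its probability, so depth-first search finds them in the stated time.

Now fix a legal set $K$, and put $T=T(K)$. Let $R$ consist of $r$ taxa from distinct classes of $\Pi_T(K)$. Let $C$ be the set of characters $c\le T$ that are not thin on $R$. For $c\in C$, each state of $c$ outside $K$ contains at most one member of $R$. So $K(c)\neq0$, and $(c,K(c))$ contains at least $\delta r-k\ge\delta r/2+1$ members of $R$. It therefore contains at least a fraction $\delta^2/4$ of the pairs in $R$.

Define $h$ from left to right. Take $h_c=K(c)$ for $c\in C$, which has positive probability by the last paragraph. For the other $c\le T$, take a most probable value. By (∗) there are fewer than $t$ of these, so $h$ is a sketch of $K$. Each of them has $p_c\ge1/k$.

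For a pair $e\subseteq R$, let $C_e$ be the set of $c\in C$ for which $e$ lies in $(c,h_c)$. The weight of $e$ is never halved at a character of $C$, so it is halved fewer than $t$ times. Since $(1-\frac1{2m})^m\ge\frac12$, its final weight is at least $2^{-t-1}\prod_{c\in C_e}p_c^{-1/2}$. That weight is at most $n^2/2$, so
$$\sum_{c\in C_e}\log(1/p_c)\le2\log(2^tn^2).$$
Averaging over the pairs $e\subseteq R$ gives
$$\frac{\delta^2}{4}\sum_{c\in C}\log(1/p_c)\le2\log(2^tn^2).$$
Hence $h$ has probability at least $k^{-t}(2^tn^2)^{-8/\delta^2}=1/L$, and it is listed. □

### 3.2 Finding Taxa on One Side of a Cut

Let $\Pi$ be a partition of the taxa into *blocks*. We say that $\Pi$ *respects* $K$ if every block lies within one $K$-class.

**Lemma 2.** *Given $\Pi$ and a nonempty set of taxa $A$, one can list at most $km+2^{4r/\delta}$ sets of taxa, in $2^{4r/\delta}(knm)^{O(1)}$ time, with the following property. Let $K$ be any legal set that $\Pi$ respects, and let $X$ be the union of the $K$-classes that meet $A$. Then the list contains $X$, or a subset of $X$ that meets at least $r$ blocks.*

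*Proof.* Call a state *small* if it meets fewer than $r$ blocks. First list every state that is not small.

Then run a branching search. It starts with no states marked and with $Z$ equal to the union of the blocks that meet $A$. A branch stops when $Z$ has at least $r$ blocks, when $t$ states are marked, or when no unmarked small state straddles $Z$. Otherwise it takes the first unmarked small state $P$ that straddles $Z$ and tries two options:

1. add to $Z$ every block that meets $P$;
2. mark $P$.

The depth is at most $r+t\le2r$. A branch that stops with fewer than $t$ marks lists $Z$. A branch that stops with $t$ marks, on $t$ distinct characters, forms a coarser partition $\Pi'$: for each unmarked state of those characters, it merges the blocks that the state meets. If $\Pi'$ has at most $2r/\delta$ blocks, the branch lists every union of them. The bounds on size and time follow.

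Fix $K$ and $X$. If $X$ contains a state that is not small, that state is the required set. So assume that every state contained in $X$ is small. Follow the branch that marks $P$ exactly when $P\in K$. A state outside $K$ that meets $X$ lies in $X$, so $Z\subseteq X$ throughout this branch.

Suppose the branch stops with fewer than $t$ marks. If $Z$ has at least $r$ blocks, we are done. Otherwise no state outside $K$ straddles $Z$, since such a state would be small and unmarked. Thus $Z$ is a union of $K$-classes with $A\subseteq Z\subseteq X$, and $Z=X$.

Suppose it stops with $t$ marks. The marked states lie in the legal set $K$. So they belong to distinct characters, and the other states of those characters are outside $K$. Hence $\Pi'$ respects $K$, and $X$ is a union of its blocks. Let $R$ contain one taxon from each block of $\Pi'$. For each of the $t$ characters, the marked state has fewer than $r$ members of $R$, and every other state has at most one. So each is known for fewer than $r+k\le2r$ members of $R$. If $|R|\ge t$, then by (∗) one of these characters is not thin on $R$, and $|R|<2r/\delta$. If $|R|<t$, the same bound is immediate. So $X$ is listed. □

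### 3.3 Correcting a Sketch

To use Lemma 2 we need a partition that respects $K$, although our sketch of $K$ has errors. We obtain one by grouping taxa only when they are highly connected.

**Definition.** Let $\mathcal E$ be a set of states. Two taxa are *$\mathcal E$-equivalent* if every set of taxa containing exactly one of them is straddled by at least $t$ members of $\mathcal E$.

This is an equivalence relation, since a set that separates $u$ from $w$ also separates any $v$ from one of them. It can be computed in polynomial time by minimum cuts in the incidence graph of the taxa and $\mathcal E$, with capacity one on each member of $\mathcal E$. The next lemma adapts the standard argument that a graph with no highly connected part has few edges (see, for example, [2]).

**Lemma 3.** *If $R$ consists of $r$ taxa, no two of which are $\mathcal E$-equivalent, then*
$$\sum_{P\in\mathcal E}\max(|P\cap R|-1,\,0)\le(t-1)(r-1).$$

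*Proof.* Begin with $R$ as a single part. While some part has two taxa, choose a set $W$ that contains exactly one of them and is straddled by at most $t-1$ members of $\mathcal E$. Split that one part according to $W$. After $r-1$ steps all parts are singletons. If $P$ meets $R$, the number of parts it meets has grown from $1$ to $|P\cap R|$. That number grows by at most one in a step, and only when $P$ straddles $W$. □

*Proof of Theorem 2.* For each sequence $h$ listed by Lemma 1, with $T$ denoting its length, do the following.

1. Let $\mathcal E$ be the set of states $(c,i)$ with $c\le T$ and $i\ne h_c$. Let $\Pi$ be the partition given by $\mathcal E$-equivalence.
2. Apply Lemma 2 to $(\Pi,A)$ and to $(\Pi,B)$. For each $Z$ in the first list and $Z'$ in the second, output $\partial Z$ and $\partial Z'$. If both sets meet at least $r$ blocks, also carry out steps 3 to 5.
3. Choose $R\subseteq Z$ and $R'\subseteq Z'$, each consisting of $r$ taxa from distinct blocks. Call a character $c\le T$ *confirmed* if $(c,h_c)$ is a state that meets both $R$ and $R'$. Abandon this pair $Z,Z'$ if more than $6t/\delta$ characters $c\le T$ are unconfirmed.
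4. Give each confirmed character $c$ the value $h_c$. Try all values in $\{0,\dots,k\}$ for the unconfirmed characters, and for character $T+1$ if $T<m$. Each trial describes a legal set $K'$ on the first $\min(T+1,m)$ characters.
5. If $T=m$, output $K'$. Otherwise, if $\Pi_{T+1}(K')$ has fewer than $r$ classes, output $\partial W$ for every union $W$ of them.

Finally, keep the outputs that are legal minimal $(A,B)$-cuts. Each can be tested in polynomial time.

Let $K$ be a legal minimal $(A,B)$-cut, with $X$ and $Y$ as in (1), and consider the round in which $h$ is a sketch of $K$. A member of $\mathcal E$ can lie in $K$ only if it is $(c,K(c))$ with $K(c)\ne h_c$. So $|\mathcal E\cap K|<t$. Since only states of $K$ straddle a $K$-class, taxa in different $K$-classes are not $\mathcal E$-equivalent. That is, $\Pi$ respects $K$.

If the first list contains $X$ or the second contains $Y$, then step 2 outputs $K$, by (1). Otherwise Lemma 2 gives $Z\subseteq X$ and $Z'\subseteq Y$ that reach step 3. For these sets, the state $(c,h_c)$ of a confirmed character straddles $X$, so $K(c)=h_c$.

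We next count the characters $c\le T$ for which no member of $R$ has the value $h_c$. Fewer than $t$ of them are thin on $R$. For each of the others, at least $\delta r$ members of $R$ lie in its states in $\mathcal E$. These states contribute at least $\delta r-k\ge\delta r/2$ to the sum in Lemma 3, so there are at most $2t/\delta$ such characters. The total is at most $3t/\delta$, and the same holds for $R'$. Hence the pair $Z,Z'$ is not abandoned.

One trial in step 4 therefore agrees with $K$ on the first $\min(T+1,m)$ characters. If $T=m$, it is $K$. Otherwise $\Pi_{T+1}(K')=\Pi_{T+1}(K)$ has fewer than $r$ classes, because $T=T(K)$. The set $X$ is a union of these classes, so step 5 outputs $\partial X=K$.

Up to a factor polynomial in $k$, $n$ and $m$, the running time is
$$(m+1)L\cdot(km+2^{4r/\delta})^2\cdot(k+1)^{6t/\delta+1}\cdot2^r.$$
Since $r/\delta\le t/\delta+4k/\delta^2$, this is $(2^kk^tn)^{O(1/\delta^2)}m^{O(1)}$. □

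## 4 Finding a Legal Triangulation

We now prove Theorem 1(b). The algorithm of [9] does not give it directly, because its running time also depends on the illegal minimal separators.

The components of $G(M)$ can be triangulated separately, and each is the partition intersection graph of a subset of the rows. So assume that $G=G(M)$ is connected, with node set $V$. For $C\subseteq V$, let $N(C)$ be the set of nodes outside $C$ that have a neighbor in $C$.

**Definition.** A *minimal triangulation* of a graph is an inclusion-minimal chordal supergraph on the same nodes. A *potential maximal clique* (PMC) of $G$ is a maximal clique of some minimal triangulation of $G$. A component $C$ of $G-S$ is *full* if $N(C)=S$. The *realization* $G_C$ is the subgraph induced by $C\cup N(C)$, with edges added to make $N(C)$ a clique.

**PMC Theorem** (Bouchitté and Todinca [4]; restated in [12, Propositions 11, 12 and 23]).

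(i) If $\Omega$ is a PMC, then $G-\Omega$ has no full component, and any two nonadjacent nodes of $\Omega$ lie in $N(C)$ for some component $C$ of $G-\Omega$.

(ii) If $\Omega$ is a PMC and $C$ is a component of $G-\Omega$, then $N(C)$ is a minimal separator.

(iii) If $C$ is a full component of $G-S$ for a minimal separator $S$, then every minimal triangulation of $G_C$ has a clique $\Omega$ that is a PMC of $G$ and satisfies $S\subsetneq\Omega\subseteq S\cup C$.

### 4.1 Legal PMCs from Legal Cuts

Let $M_j$ consist of the first $j$ rows of $M$. When working in $M_j$, we restrict every state to those taxa. The next lemma adapts the "active separator" argument of [5]. We delete taxa rather than nodes, so that density is preserved.

**Lemma 4.** *Let $\Omega$ be a legal PMC that is not the set of states of a single taxon. Then there are a taxon $j$ and states $x,y,z$ such that $\Omega=S\cup K$, where, in $M_j$:*

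- *$S$ is a legal minimal $(\{j\},z)$-cut;*
- *$K$ is a legal minimal $(x\setminus W,\;y\setminus W)$-cut, where $W$ is the $S$-class of $j$.*

*Proof.* By (i) and the description of the classes in Section 3, the following hold in $M$.

(P1) Any two states of $\Omega$ meet a common $\Omega$-class.

(P2) No $\Omega$-class meets every state of $\Omega$.

For (P2), such a class would come either from a full component or from a taxon whose set of states is exactly $\Omega$. Note that (P2) implies $|\Omega|\ge2$.

Every $\Omega$-class of $M_j$ lies in an $\Omega$-class of $M$, so (P2) holds in every $M_j$. Let $j$ be least such that (P1) holds in $M_j$, and choose $x,y\in\Omega$ that meet no common $\Omega$-class of $M_{j-1}$. From now on we work in $M_j$. Let $W$ be the $\Omega$-class of taxon $j$. Every other $\Omega$-class is also an $\Omega$-class of $M_{j-1}$, so $W$ is the only one that meets both $x$ and $y$.

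Let $S$ be the set of states of $\Omega$ that meet $W$. By (P2), there is a state $z\in\Omega\setminus S$. A state outside $S$ that meets $W$ is outside $\Omega$, and so lies in $W$. Hence $W$ is an $S$-class, and $S$ is a $(\{j\},z)$-cut. By (P1), each $w\in S$ meets an $\Omega$-class that meets $z$. Removing $w$ from $S$ joins that class to $W$, so the cut is minimal.

The sets $x\setminus W$ and $y\setminus W$ are nonempty, because each of $x$ and $y$ shares a class with $z$, and $z$ misses $W$. No $\Omega$-class meets both sets. So they are disjoint, and $\Omega$ contains a minimal cut $K$ between them. Let $v\in\Omega\setminus S$. By (P1), $v$ meets a class that meets $x$ and a class that meets $y$, and neither class is $W$. If $v\notin K$, these two classes lie in one $K$-class, which meets both $x\setminus W$ and $y\setminus W$. Hence $v\in K$, and $\Omega=S\cup K$. Both $S$ and $K$ are legal, being subsets of $\Omega$. □

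Let $\mathcal B$ consist of the sets of states of the individual taxa, together with all legal unions $S\cup K$ of the form in Lemma 4. Then every member of $\mathcal B$ is legal, and every legal PMC belongs to $\mathcal B$.

### 4.2 Assembling the Triangulation

It remains to run the recurrence of [4,9] on $\mathcal B$.

**Definition.** A *piece* is $V$ or a component of $G-\Omega$ for some $\Omega\in\mathcal B$. A piece $C$ is *resolved* if there is $\Omega\in\mathcal B$ with $N(C)\subsetneq\Omega\subseteq C\cup N(C)$ such that every component of $G[C\setminus\Omega]$ is resolved.

Those components are components of $G-\Omega$ and are smaller than $C$, so the definition is not circular.

**Theorem 3.** *If $G(M)$ is connected, then the MD problem for $M$ has a solution if and only if $V$ is resolved.*

*Proof.* Suppose $C$ is resolved by $\Omega$. By induction, $G_D$ has a legal triangulation for each component $D$ of $G[C\setminus\Omega]$. Take the union of these graphs and a clique on $\Omega$. Each of them overlaps the rest only in the clique $N(D)$, and gluing chordal graphs along cliques preserves chordality. The union is therefore a legal triangulation of $G_C$. Since $G_V=G$, Buneman's Theorem gives the 'if' direction.

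For the converse, let $C$ be a piece such that $C=V$ or $N(C)$ is a minimal separator. We show by induction on $|C|$ that if $G_C$ has a legal triangulation, then $C$ is resolved. That triangulation contains a minimal triangulation $H$, which is also legal. If $C=V$, let $\Omega$ be any maximal clique of $H$. Otherwise take $\Omega$ from (iii). In both cases $\Omega$ is a legal PMC, so $\Omega\in\mathcal B$.

Let $D$ be a component of $G[C\setminus\Omega]$. By (ii), $N(D)$ is a minimal separator. Since $N(D)\subseteq\Omega$, the subgraph of $H$ induced by $D\cup N(D)$ is a legal triangulation of $G_D$. So every such $D$ is resolved, and hence so is $C$. □

*Proof of Theorem 1(b).* Each $M_j$ is $(t,\delta)$-dense. To build $\mathcal B$, try the at most $n(km)^3$ choices of $j,x,y,z$. For each, use Theorem 2 to list the cuts $S$, and then for each $S$ the cuts $K$. Next decide which pieces are resolved, in order of size. This takes $|\mathcal B|^2(knm)^{O(1)}$ time. If $V$ is resolved, the first part of the last proof constructs a legal triangulation, and Buneman's Theorem gives the missing values and the tree. The total time is a fixed power of the bound in Theorem 2. □

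## 5 Lower Bounds and Open Questions

The following examples show that some restriction on the empty cells is needed in Theorem 1(a), and that its dependence on $k$ and $t$ has the right form. They bound the number of separators, and are not lower bounds on the time needed for the MD problem.

**Theorem 4.** *Let $j\ge2$.*

*(a) For every $k\ge2$ there is a $(4j,1/2)$-dense $k$-state matrix, with $n=j(2k+1)$ and $m=2j+2$, that has at least $(2k)^j$ legal minimal separators of size less than $m$.*

*(b) There is a complete matrix with $n=k=5j$ and $m=2j+2$ that has at least $4^j$ legal minimal separators.*

*(c) Fix $k\ge3$, and let each cell of an $n$ by $n$ matrix be empty independently with probability $1/2$. With probability tending to one, the other cells can be filled from $Z(k)$ so that there are $n^{\Omega(\log k)}$ legal minimal separators.*

*Proof.* (a) Let $\Theta(j,k)$ consist of two nodes $a,b$ joined by $j$ internally disjoint paths, each with $2k$ inner nodes. Give $a$ and $b$ one character each. Give each path two characters of its own, which alternate along it, each with $k$ distinct states. For each edge, create a taxon whose only known values are the two ends of that edge. Then $G(M)=\Theta(j,k)$. Every taxon has $2j$ missing values, so $M$ is $(4j,1/2)$-dense. Each choice of one inner node per path is a legal minimal $a,b$ separator.

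(b) Take $k=2$ in (a), and give each empty cell a new state of its own. No character then has more than $n=5j$ states. A state with one taxon has no effect on any $K$-class, so the $4^j$ minimal separators remain.

(c) Take $j=\lfloor(\log_2n)/4\rfloor-1$. There are at most $\sqrt n$ patterns of empty cells that a row can have on the first $2j+2$ columns. By the Chernoff bound, with probability tending to one each occurs in at least $\sqrt n/2$ rows. We can then place the matrix for $\Theta(j,k-1)$ in suitable rows of those columns. Give the other known cells of those columns the value $k$, and give all known cells of the remaining columns the value $1$.

Choose one inner node on each path. Together with the states of the remaining columns, these nodes form a legal $a,b$ separator. Any minimal $a,b$ separator inside it contains all the chosen nodes. So there are at least $(2k-2)^j=n^{\Omega(\log k)}$ legal minimal separators. □

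Part (a) with $k=2$ shows that the $O(2^km)$ bound of [8] fails for unrestricted missing data. Parts (a) and (b) show that the factors $k^{O(t)}$ and $2^{O(k)}$ in Theorem 1(a) are necessary. Part (c) does the same for the exponent $O(\log k)$ in the count of Corollary 1.

We have not implemented these algorithms or optimized their constants. We do not know whether the exponent $1/\delta^2$ can be reduced to $1/\delta$. The function $f$ in Corollary 3 is doubly exponential in $s$, and we do not know whether that is necessary. Finally, our bounds are weak when data is missing in large blocks, as when a whole gene is absent from many taxa.
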